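\documentclass[journal,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Loop flows can make the worst-case storage needs of forecast-based control exponential or infinite in meshed electric networks with hard line limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
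\maketitle

\begin{abstract}
Predictive controllers for networks of prosumers use batteries to keep lines within their ratings, and some guarantees of recursive feasibility ask the forecasts to change slowly. We study how much storage such a guarantee needs if it must cover, for all time, every slowly varying profile that a clairvoyant could serve with given batteries. Our model has $n$ prosumers with identical ideal batteries, no curtailment, and a linearised power flow constrained only by line current magnitudes. Forecasts are exact over any fixed horizon. Among radial networks, the worst oversizing factor is exactly $n+1$. Among planar meshed networks of degree three, with equal impedances and almost equal ratings, it is at least $2^{(n-1)/4}-4$. For equal impedances, this exponent is optimal up to a factor $O(\log n)$. Finally, the factor is finite if and only if, in each loop, all lines have the same $R/X$ ratio. When this fails, no storage size, horizon or positive bound on the update rate is enough. This last impossibility extends to the exact AC equations at all sufficiently high nominal voltages.
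\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{D}{istribution} networks increasingly host generation and demand that their lines cannot carry at every instant. Batteries cover the difference, and a receding horizon controller decides, from a forecast, where energy is stored. Whether the batteries are large enough is often judged by optimising over a complete record of generation and demand. A controller sees only a short window of that record, so it may need more storage than the optimisation suggests.

In \cite{source}, Baldivieso Monasterios \emph{et al.} combine a peer-to-peer market with a distributed predictive controller for meshed networks subject to line current limits. Building on \cite{preview}, they compare each new forecast with a shifted copy, or \emph{tail}, of the previous one, and conclude recursive feasibility when the difference is small \cite[Assumption~6 and Corollary~1]{source}. Their argument also uses local controllability and a Lyapunov decrease of the value function. It places no condition on the topology, and the influence of loop flows is left for future work. One would like to replace these additional hypotheses by the weakest possible one, that some feasible schedule exists, and to pay for this with larger batteries, a longer horizon or a smaller update rate.

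The cost of not knowing the future has been studied from several sides. In \cite{li}, the authors define a price of causality for the procurement of resources, bound it by linear programming and compute it in special cases, without a network. Storage networks are treated in \cite{kanoria,qin} with average costs in place of worst-case feasibility. The closest result comes from pursuit games. Rote \cite{rote} considers a pursuer who sees an equally fast evader with a bounded error. He shows that their distance can grow without bound under a Euclidean speed limit, and that it can be kept bounded under a polyhedral one; he applies this to the buffer minimisation problem of \cite{chrobak}. Relative errors are treated in \cite{klein}. Battery dispatch is a game of this type, in which the set of feasible injections is the speed limit. Two questions remain: which networks have a polyhedral injection set, and how large the bound is when they do. We know of no earlier lower bound for this game that is superpolynomial in the number of constraints.

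This paper addresses both questions, for identical ideal batteries and a linearised network with hard current limits. Let $\rho$ be the factor by which the batteries of a clairvoyant must be enlarged, in the worst case, for a controller with exact finite forecasts. Our contributions are these.
\begin{itemize}
\item \emph{An exponential lower bound.} For every horizon and every positive update rate, there is a planar network of degree three with $n=4K+1$ prosumers, equal impedances and almost equal ratings, for which $\rho\geq 2^K-4$. This holds even if the controller may curtail (Theorem~\ref{thm:rings}).
\item \emph{Upper bounds that locate its cause.} The worst value of $\rho$ over radial networks is exactly $n+1$ (Theorem~\ref{thm:radial}). With equal impedances, $\rho\leq 1+n^{n/2+4}$ on every graph, and $\rho$ is polynomial in $n$ if the ratings are also equal (Theorem~\ref{thm:upper}).
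\item \emph{A classification.} For every choice of ratings, $\rho$ is finite exactly when each loop has a uniform $R/X$ ratio (Theorem~\ref{thm:class}). The negative half also holds for the exact AC equations at sufficiently high nominal voltage (Corollary~\ref{cor:ac}).
\end{itemize}
The lower bounds apply to all controllers, so they do not depend on the stage cost, the negotiated prices or the communication graph. They do not contradict \cite{source}, whose additional hypotheses we do not impose; they show what removing those hypotheses costs.

Several ingredients are borrowed. The hidden choice between two directions in Lemma~\ref{lem:lower} and the polyhedral tracking argument of Lemma~\ref{lem:upper} are in the spirit of \cite{rote}. Our meshed example is a voltage counterpart of the flow networks of Zadeh \cite{zadeh} and of Disser and Skutella \cite{disser}. It uses repeated folding, as in \cite{bental}, and the expansion of a parabola in tent maps, as in \cite{yarotsky}. Subset bounds like those we use for radial networks are familiar from cup games \cite{cup}.

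\textbf{\emph{Notation}}: $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms, and $\imath^2=-1$. The indicator vector of a set $S$ is $\one_S$, with $\one_i=\one_{\{i\}}$, and $\xi(S)=\sum_{i\in S}\xi_i$. Row $e$ of a matrix $A$ is $A_e$. A \emph{box of radius $r$} is a translate of $[-r,r]^n$. A \emph{loop} is a simple cycle.

\section{Physical layer}
\label{sec:physical}

This section describes the prosumers, the network, and the quantity to be bounded. Let $\mc G=(\mc V,\mc E)$ be a connected simple graph with $\mc V=\{0,\ldots,n\}$. Node $0$ is a stiff utility grid, and $\mc V_I=\{1,\ldots,n\}$ are the prosumers.

\subsubsection{System model}
Let $x\in\Rset^n$ be the stored energies, measured from half charge. Let $d$ be generation minus demand, and $p$ the active power injected into the network. With a unit sampling period,
\begin{equation}
x(k+1)=x(k)+d(k)-p(k),\qquad x(0)=0.
\label{eq:dyn}
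\end{equation}
Batteries are lossless and have no power limit. There is no curtailment unless we say so.

\begin{assumption}[Exact forecasts]
The input $p(k)$ is a function of $d(0),\ldots,d(k+N-1)$, for a fixed $N\geq1$.
\label{as:forecast}
\end{assumption}

\subsubsection{Network model}
Line $e$ has a rating $I_e>0$, an impedance $Z_e\neq0$ with $\arg Z_e\in[0,\pi/2]$, and admittance $Y_e=1/Z_e$. Node $i$ has voltage $E_0+v_i$, where $E_0>0$ and $v_0=0$. Let $\mc B\in\Rset^{|\mc E|\times n}$ be the incidence matrix without the column of node $0$, and put $Y=\operatorname{diag}(Y_e)$ and $\mc L=\mc B^\top Y\mc B$. The matrix $\mc L$ is invertible, because $\re(e^{\imath\pi/4}\bar v^\top\mc Lv)>0$ for $v\neq0$. The line currents are $Y\mc Bv$, so the ratings confine the voltages to
\[
\VV=\{v\in\Cset^n\colon |Y_e\mc B_ev|\leq I_e\text{ for all }e\in\mc E\}.
\]
Reactive power is free, and there are no shunts or further voltage limits. After division by $E_0$, the attainable active injections form the set
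\begin{equation}
\PP_{E_0}=\Bigl\{\bigl(\re[(1+v_i/E_0)\overline{(\mc Lv)_i}]\bigr)_{i\in\mc V_I}\colon v\in\VV\Bigr\}.
\label{eq:ac}
\end{equation}
Except in Corollary~\ref{cor:ac}, we use its linearisation
\begin{equation}
\PP=\{\re(\mc Lv)\colon v\in\VV\},
\label{eq:P}
\end{equation}
which is compact and convex.

\begin{definition}[Uniform loops]
The network has \emph{uniform loops} if any two lines on a common loop have the same value of $\arg Z_e$, that is, the same $R/X$ ratio.
\end{definition}

\subsubsection{Physical control objective}
Fix $C>0$ and $\lambda>0$. A profile $d(0),d(1),\ldots$ is \emph{admissible} if it satisfies the following.

\begin{assumption}[Serviceable and slowly varying profiles]\leavevmode
\begin{enumerate}
\item There is a \emph{reference schedule} $p^*(k)\in\PP$ whose states under \eqref{eq:dyn} satisfy $|x^*(k)|_\infty\leq C$ for all $k$.
\item $|d(k+1)-d(k)|_\infty\leq\lambda$ for all $k$.
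\end{enumerate}
\label{as:profile}
\end{assumption}

The reference schedule may depend on the whole profile and is not known to the controller. By the second condition, each new forecast differs by at most $\lambda$ per entry from every tail of the previous one, where a tail drops the first entry and repeats another, as in \cite{source}.

\begin{definition}[Oversizing factor]
A \emph{controller} is any rule that obeys Assumption~\ref{as:forecast} and keeps $p(k)\in\PP$. The \emph{oversizing factor} of the network for $(C,N,\lambda)$ is
\[
\rho=\frac1C\,\inf_{\text{controllers}}\ \sup_{d\text{ admissible}}\ \sup_{k\geq0}|x(k)|_\infty .
\]
\end{definition}

A predictive controller that is initially and recursively feasible on every admissible profile therefore needs batteries at least $\rho$ times as large as those of the clairvoyant.

\section{Price framework}
\label{sec:framework}

In this section, we give one tool for lower bounds and one for upper bounds. Both are stated in terms of nodal prices. For $a\in\Rset^n$, let $h(a)=\max_{p\in\PP}a^\top p$, and call any maximiser a \emph{best reply} to $a$. The gap $\xi=x-x^*$ between the controller and the reference obeys
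\begin{equation}
\xi(k+1)=\xi(k)+p^*(k)-p(k),\qquad \xi(0)=0.
\label{eq:gap}
\end{equation}
Hence no controller can reduce $a^\top\xi$ while $p^*$ is a best reply to $a$.

\subsubsection{Hidden prices}
We let the price perform a random walk, and use the reference batteries to hide each of its steps for a long time.

\begin{definition}[Price ladder]
A \emph{price ladder} consists of prices $a_j=a_0+j\tau b$ for $j=0,\ldots,M+1$, where $M\geq1$, $\tau>0$ and $|b|_1=1$, together with best replies $q_j^\pm$ to $a_{j\pm1}$ for $j=1,\ldots,M$. Write $q_j^\pm=\bar q_j\pm\delta_j$. The ladder has \emph{step} $\eta>0$ if $|\delta_j|_\infty\leq\eta$ for $j\leq M$ and $|\bar q_{j+1}-\bar q_j|_\infty\leq2\eta$ for $j<M$. Its \emph{span} is
\begin{equation}
\Gamma=\frac1{2\tau}\sum_{j=1}^M\bigl(h(a_{j+1})-2h(a_j)+h(a_{j-1})\bigr)\geq0.
\label{eq:span}
\end{equation}
\end{definition}

The sum telescopes. In particular, if each $q_j^\pm$ is also a best reply to $a_j$, then
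\begin{equation}
\Gamma=\tfrac12\,b^\top(q_M^+-q_1^-).
\label{eq:span2}
\end{equation}

\begin{lemma}
Let $\PP$ be any compact set with a price ladder of step $\eta\leq\min\{\lambda/4,C/N\}$. Every controller whose states are uniformly bounded over the admissible profiles satisfies
\begin{equation}
W:=\sup|b^\top\xi(k)|\geq(C/\eta-N)\Gamma,
\label{eq:W}
\end{equation}
where the supremum is over times, admissible profiles and their reference schedules. Consequently,
\begin{equation}
\rho\geq(1/\eta-N/C)\Gamma-1 .
\label{eq:rho}
\end{equation}
If all $a_j\leq0$ entrywise, the same holds for controllers that may curtail, that is, subtract any nonnegative vector from the right side of \eqref{eq:dyn}.
\label{lem:lower}
\end{lemma}

\begin{proof}
Put $T=\lfloor C/\eta\rfloor\geq N$. Let $j_0$ be uniform on $\{1,\ldots,M\}$, and let $\sigma_0,\sigma_1,\ldots$ be fair signs, all independent. Set $j_{m+1}=j_m+\sigma_m$ if this lies in $\{1,\ldots,M\}$, and $j_{m+1}=j_m$ otherwise. The transition matrix is symmetric, so every $j_m$ is uniform. During block $m$, meaning $mT\leq k<(m+1)T$, set
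\[
p^*(k)=\bar q_{j_m}+\sigma_m\delta_{j_m},\qquad
d(k)=\bar q_{j_m}+\sigma_{m-1}\delta_{j_{m-1}},
\]
where $\sigma_{-1}\delta_{j_{-1}}=0$. In this block $x^*$ moves linearly from $-T\sigma_{m-1}\delta_{j_{m-1}}$ to $-T\sigma_m\delta_{j_m}$, so $|x^*|_\infty\leq C$. The profile changes by at most $4\eta$ between blocks. Every realisation is therefore admissible.

Let $\Phi_m=\mathbb E[a_{j_m}^\top\xi(mT)]$ and $\hat a=a_{j_m+\sigma_m}$. Up to the end of block $m$, the profile is determined by $\mc F_m=(j_0,\sigma_0,\ldots,\sigma_{m-1})$. By Assumption~\ref{as:forecast}, so are $\xi(mT)$ and the first $T-N+1$ inputs of block $m$. Since $\mathbb E[\hat a\mid\mc F_m]=a_{j_m}$, we have $\mathbb E[\hat a^\top\xi(mT)]=\Phi_m$.

By \eqref{eq:gap}, each step of block $m$ increases $\hat a^\top\xi$ by $h(\hat a)-\hat a^\top p(k)\geq0$. In each of the first $T-N+1$ steps, the conditional mean of this increase given $\mc F_m$ is at least
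\[
\tfrac12\bigl(h(a_{j_m+1})+h(a_{j_m-1})\bigr)-h(a_{j_m}),
\]
which has mean $\tau\Gamma/M$. Finally, $a_{j_{m+1}}=\hat a$ except on an event of probability $1/M$, where the two differ by $\pm\tau b$. Hence
\[
\Phi_{m+1}\geq\Phi_m+\frac{\tau}{M}\bigl((T-N+1)\Gamma-W\bigr).
\]
The sequence $\Phi_m$ is bounded, so $W\geq(T-N+1)\Gamma$, which gives \eqref{eq:W}. Then \eqref{eq:rho} follows from $|x|_\infty\geq|b^\top\xi|-C$. If $\hat a\leq0$, curtailment can only increase $\hat a^\top\xi$, and the argument is unchanged.
\end{proof}

\subsubsection{Common best replies}
In the other direction, the controller knows that $\xi$ lies in the box of radius $C$ centred at $x$. It can keep $\xi$ inside a polytope if one injection protects all the nearby facets.

\begin{lemma}
Let $Q\subset\Rset^n$ be a polytope with $0$ in its interior, and let $C'>C$. Suppose that, for every box of radius $C'$, the outer normals of the facets of $Q$ meeting the box have a common best reply. Then, for all $N$ and $\lambda$,
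\[
\rho\leq1+\max_{\xi\in Q}|\xi|_\infty/C .
\]
\label{lem:upper}
\end{lemma}

\begin{proof}
Let $\pi(z)\in\PP$ be a common best reply for the box centred at $z$. Choose an integer $H\geq1$ with $|p-p'|_\infty\leq H(C'-C)$ for all $p,p'\in\PP$. At time $k$, compute
\[
z_0=x(k),\qquad z_{l+1}=z_l+\bigl(d(k)-\pi(z_l)\bigr)/H,
\]
and apply $p(k)=H^{-1}\sum_{l=0}^{H-1}\pi(z_l)$. This lies in $\PP$ by convexity, and $x(k+1)=z_H$.

Let $z_l^*=(1-l/H)x^*(k)+(l/H)x^*(k+1)$ and $\xi_l=z_l-z_l^*$. Then $|\xi_l-z_l|_\infty\leq C$ and $\xi_{l+1}-\xi_l=(p^*(k)-\pi(z_l))/H$. The segment from $\xi_l$ to $\xi_{l+1}$ thus lies in the box of radius $C'$ centred at $z_l$. If it started in $Q$ and left $Q$, it would meet a facet whose outer normal $a$ satisfies $a^\top(p^*(k)-\pi(z_l))>0$. This contradicts the choice of $\pi(z_l)$. By induction $\xi(k)\in Q$ for all $k$, and $x=\xi+x^*$ gives the bound.
\end{proof}

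This controller uses only $x(k)$ and $d(k)$, and needs no limit on the update rate.

\section{Feasibility analysis}
\label{sec:analysis}

We first determine when $\PP$ is a polytope. We then treat radial networks, meshed networks with uniform loops, and all remaining networks, in that order.

\subsection{The injection region}

\begin{proposition}
For any ratings, $\PP$ is a polytope if and only if the network has uniform loops. In that case $\PP$ is unchanged if each $Z_e$ is replaced by $|Z_e|$ and $v$ is restricted to $\Rset^n$.
\label{prop:polytope}
\end{proposition}

\begin{proof}
A vector $f$ of line currents has the form $Y\mc Bv$ exactly when $\sum\pm Z_ef_e=0$ around every loop, with signs given by the orientation. If the loops are uniform, this is equivalent to $\sum\pm|Z_e|f_e=0$. Then $\re f$ obeys the loop equations and the ratings whenever $f$ does, and it gives the same active injections $\mc B^\top\re f$. This proves sufficiency and the last assertion.

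Now suppose that $\PP$ is a polytope. Put $F=Y\mc B\mc L^{-1}$ and $\KK=\{z\in\Cset^n\colon|F_ez|\leq I_e\text{ for all }e\}$, so that $\PP=\re\KK$.

\emph{i) Reactive power is not needed.} Let $q=\re z$ be a vertex of $\PP$, with $z\in\KK$. Since $e^{\imath\phi}z\in\KK$, the curve $q\cos\phi-(\im z)\sin\phi$ lies in $\PP$. If $q$ is a best reply to $a$, differentiation at $\phi=0$ gives $a^\top\im z=0$. These prices $a$ span $\Rset^n$, so $z=q$. By convexity,
\[
\PP=\{p\in\Rset^n\colon|F_ep|\leq I_e\text{ for all }e\}.
\]

\emph{ii) The facets yield a spanning tree.} The origin is interior to $\PP$, so each facet lies in a hyperplane $a^\top p=1$. The facet is covered by the finitely many quadrics $|F_ep|^2=I_e^2$. One of them contains a relatively open part of the hyperplane, and hence all of it. This $F_e$ is bounded on the hyperplane, so it is a nonzero complex multiple of $a^\top$. Choosing $n$ independent facet normals, we obtain a set $\mc T$ of $n$ lines with
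\[
\mc B_{\mc T}\mc L^{-1}=\Omega G .
\]
Here $\mc B_{\mc T}$ consists of the rows of $\mc B$ in $\mc T$, $\Omega$ is diagonal and invertible, and $G$ is real and invertible. Thus $\mc B_{\mc T}$ is invertible and $\mc T$ is a spanning tree.

\emph{iii) Phases agree along tree paths.} Put $U=\mc B\mc B_{\mc T}^{-1}$. For $g\in\mc E$, the row $U_g$ is the signed indicator of the tree path $\mc T(g)$ joining the ends of $g$. Consider the symmetric matrix
\[
A=U^\top YU=\mc B_{\mc T}^{-\top}\mc L\mc B_{\mc T}^{-1}=\mc B_{\mc T}^{-\top}G^{-1}\Omega^{-1}.
\]
By the last expression, all entries of column $e$ lie in one real one-dimensional subspace $\ell_e\subset\Cset$. All tree paths through two given lines $e,e'$ traverse them with the same relative orientation, so
\[
A_{ee'}=\pm\sum_{g\colon e,e'\in\mc T(g)}Y_g .
\]
The admittances are nonzero and lie in one quadrant, so a nonempty sum of them is nonzero. Symmetry of $A$ now gives $\ell_e=\ell_{e'}$ for all $e,e'\in\mc T(g)$. Call this common subspace $\ell(g)$.

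\emph{iv) The loops are uniform.} Fix a subspace $\ell$ and let $\mc E_\ell=\{g\colon\ell(g)=\ell\}$. The matrix $\sum_{g\in\mc E_\ell}Y_gU_g^\top U_g$ is the principal block of $A$ on $\{e\colon\ell_e=\ell\}$, padded with zeros, so its entries lie in $\ell$. Multiplying by the real matrices $\mc B_{\mc T}^\top$ and $\mc B_{\mc T}$ shows the same for $\sum_{g\in\mc E_\ell}Y_g\mc B_g^\top\mc B_g$. Since $\mc G$ is simple, each $Y_g$ with $g\in\mc E_\ell$ is either a row sum of this matrix or the negative of an off-diagonal entry. Hence $Y_g\in\ell$, and all lines of $\mc E_\ell$ have the same $R/X$ ratio.

Each fundamental loop of $\mc T$ lies in one class $\mc E_\ell$. The unit circulation around any loop is a combination of circulations around fundamental loops, so its restriction to a class is again a circulation. A proper subset of a loop supports no nonzero circulation. Every loop therefore lies in one class.
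\end{proof}

In Sections~\ref{sec:radial} and~\ref{sec:meshed} the loops are uniform, so we take impedances, voltages and currents to be real.

\subsection{Radial networks}
\label{sec:radial}

\begin{theorem}[Radial networks]
For all $C,N,\lambda$, the supremum of $\rho$ over radial networks with $n$ prosumers is $n+1$.
\label{thm:radial}
\end{theorem}

\begin{proof}
On a tree, the currents $f_e\in[-I_e,I_e]$ can be chosen independently.

\emph{i) Upper bound.} Extend each $\xi\in\Rset^n$ to $\mc V$ by $\xi_0=-\xi(\mc V_I)$. Then $p(S)$ is the total current leaving $S$, for every $S\subseteq\mc V$. Take $\mu>C'>C$, put $\varphi(S)=\mu|S|(n+1-|S|)$, and let
\[
Q=\{\xi\in\Rset^n\colon\xi(S)\leq\varphi(S)\text{ for all }S\subseteq\mc V\}.
\]
Suppose that $\xi,\xi'\in Q$ lie in one box of radius $C'$, with $\xi(S)=\varphi(S)$ and $\xi'(S')=\varphi(S')$. We claim that $S$ and $S'$ are nested. Otherwise $A=S\setminus S'$ and $A'=S'\setminus S$ are nonempty, and by symmetry we may assume $0\notin A'$. Then
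\begin{align*}
\xi(S\cup S')+\xi'(S\cap S')&\geq\varphi(S)+\varphi(S')-2C'|A'|,\\
\varphi(S\cup S')+\varphi(S\cap S')&=\varphi(S)+\varphi(S')-2\mu|A||A'|,
\end{align*}
which contradicts $\xi,\xi'\in Q$. The facets meeting the box thus come from a chain of sets. No directed line leaves one member of a chain and enters another. We may therefore saturate all lines leaving members of the chain, and this is a common best reply. Since $|\xi|_\infty\leq\mu n$ on $Q$, Lemma~\ref{lem:upper} and $\mu\downarrow C$ give $\rho\leq n+1$.

\emph{ii) Lower bound.} Take a star centred at prosumer $1$, with all ratings equal to $c\leq\min\{\lambda/(2n+2),C/N\}$. Let $f_1,\ldots,f_n$ be the currents leaving the centre, so $p_1=\sum_lf_l$. Define prices by $a_j^\top p=\sum_l(j-l)f_l$. Let $q_j^\pm$ have $f_l=c$ for $l<j$, $f_j=\pm c$, and $f_l=-c$ for $l>j$. This is a best reply to both $a_j$ and $a_{j\pm1}$. We obtain a ladder with $M=n$, $\tau=1$, $b=\one_1$ and $\eta=c$, and \eqref{eq:span2} gives $\Gamma=nc$.

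Fix a controller with uniformly bounded states. By \eqref{eq:W}, there are a profile, a reference schedule, a time $k$ and a sign $s$ with $s\xi_1(k)\geq n(C-Nc)-c$. By the proof of Lemma~\ref{lem:lower}, we may take $|d|_\infty\leq(n+1)c$ throughout. Keep $d$ and $p^*$ up to time $k+N-1$. This leaves $\xi(k)$ unchanged, and $s\xi_1$ falls by at most $2ncN$ in the next $N$ steps.

From time $k+N$ on, use $p^*=sq_n^+$ and $d=p^*+s\gamma\one_1$. Here $\gamma\in[0,c]$ is chosen at each step to bring $x_1^*$ to $sC$, and is zero afterwards. The new profile is admissible, since its increments are at most $2(n+1)c$. As $sp_1^*=nc\geq sp_1$, the quantity $s\xi_1$ no longer decreases. Eventually $sx_1\geq(n+1)C-(3nN+1)c$, and we let $c\downarrow0$.
\end{proof}

\subsection{Meshed networks with uniform loops}
\label{sec:meshed}

Loops allow much longer ladders. Fix $K\geq2$ and $\eps\in(0,1]$, and put $r_l=\eps2^{-l}$. The network $\mc R_{K,\eps}$, shown in Figure~\ref{fig:rings}, has unit impedances and $n=4K+1$ prosumers: a hub $o$, and nodes $s_l,s_l',t_l,t_l'$ for $l=1,\ldots,K$. Its $6K+1$ lines are:
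\begin{itemize}
\item $(0,o)$, $(o,s_1)$ and $(o,t_1)$, with rating $1$;
\item the four lines of each ring $s_l,s_l',t_l,t_l'$, with rating $1$;
\item the spokes $(s_l',s_{l+1})$ and $(t_l',t_{l+1})$ for $l<K$, with rating $1-r_l$.
\end{itemize}
The graph is planar and has maximum degree three. All ratings lie in $[1-\eps/2,1]$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.58,font=\scriptsize,
 every node/.style={circle,draw,inner sep=0pt,minimum size=11pt}]
\node (o) at (0,0) {$o$};        \node (g) at (0,1) {$0$};
\node (a1) at (-2,0) {$s_1$};    \node (b1) at (2,0) {$t_1$};
\node (c1) at (0,2) {$s_1'$};    \node (d1) at (0,-2) {$t_1'$};
\node (a2) at (0,3.3) {$s_2$};   \node (b2) at (0,-3.3) {$t_2$};
\node (c2) at (-3.3,0) {$s_2'$}; \node (d2) at (3.3,0) {$t_2'$};
\node (a3) at (-4.6,0) {$s_3$};  \node (b3) at (4.6,0) {$t_3$};
\node (c3) at (0,4.6) {$s_3'$};  \node (d3) at (0,-4.6) {$t_3'$};
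\draw (g)--(o) (a1)--(o)--(b1);
\foreach \k in {1,2,3}{\draw (a\k)--(c\k)--(b\k)--(d\k)--(a\k);}
\draw[line width=2pt] (c1)--(a2) (d1)--(b2) (c2)--(a3) (d2)--(b3);
\end{tikzpicture}
\caption{The network $\mc R_{3,\eps}$. Thin lines have rating $1$. The thick spokes leaving ring $l$ have rating $1-\eps2^{-l}$.}
\label{fig:rings}
\end{figure}

For $y\in[-\eps,\eps]$, define the \emph{folds} of $y$ by
\begin{equation}
y_1=y,\qquad y_{l+1}=r_l-|y_l| .
\label{eq:fold}
\end{equation}
By induction, $|y_l|\leq2r_l\leq1$ and $y_l$ is a $1$-Lipschitz function of $y$. Define voltages $v(y)$ by $v_o=-1$ and
\begin{align*}
v_{s_l}&=-1+y_l,& v_{s_l'}&=-1+(1-|y_l|),\\
v_{t_l}&=-1-y_l,& v_{t_l'}&=-1-(1-|y_l|).
\end{align*}
The ring currents have magnitude $1$ or $\bigl|1-2|y_l|\bigr|$. The spokes carry exactly $1-r_l$, and the lines at the hub carry $1$ or $|y|$. Hence $q(y)=\mc Lv(y)$ lies in $\PP$. Up to a sign and an additive constant, each entry of $q(y)$ is $0$, $3y_1$, $2y_l$ or $2|y_l|$. Therefore
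\begin{equation}
|q(y)-q(\tilde y)|_\infty\leq3|y-\tilde y|.
\label{eq:lip}
\end{equation}

For arbitrary $v\in\Rset^n$, put $u_l=(v_{s_l}-v_{t_l})/2$ and $u_l'=(v_{s_l'}-v_{t_l'})/2$, and define the linear functional
\[
J_z(v)=zu_1+\sum_{l=1}^Kr_lu_l'+\sum_{l=1}^{K-1}(u_l'-u_{l+1}).
\]
The next lemma shows that one parameter $z$ exposes all $2^K$ linear pieces of the curve $v(\cdot)$ in turn.

\begin{lemma}
Let $z\in[-\eps,\eps]$ be an odd multiple of $r_K$, and let $|y-z|\leq r_K$. Then $v(y)$ maximises $J_z$ over $\VV\cap\Rset^n$.
\label{lem:fold}
\end{lemma}

\begin{proof}
Note that $|y|\leq\eps$, because $\eps$ is an even multiple of $r_K$. Let $z_l$ be the folds of $z$. For $l<K$ the number $r_l$ is an even multiple of $r_K$, so $z_1,\ldots,z_K$ are odd multiples of $r_K$. Thus $|z_l|\geq r_K$, and $|z_K|\leq2r_K$ forces $|z_K|=r_K$. Comparing coefficients and using \eqref{eq:fold}, we get
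\[
J_z(v)=\sum_{l=1}^K\bigl(z_lu_l+|z_l|u_l'\bigr)+\sum_{l=1}^{K-1}(1+z_{l+1})(u_l'-u_{l+1}).
\]
Let $v\in\VV\cap\Rset^n$. Averaging the limits of opposite lines of ring $l$ gives $u_l'+|u_l|\leq1$. Averaging those of the two spokes gives $u_l'-u_{l+1}\leq1-r_l$. As $1+z_{l+1}\geq0$,
\[
J_z(v)\leq\sum_{l=1}^K|z_l|+\sum_{l=1}^{K-1}(1+z_{l+1})(1-r_l).
\]
At $v(y)$ both families of inequalities are tight, and $u_l=y_l$. Moreover $|y_l-z_l|\leq r_K\leq|z_l|$, so $z_ly_l=|z_l||y_l|$. Hence $v(y)$ attains the bound.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:fold} give the main result.

\begin{theorem}[Exponential storage]
If $\lambda\geq12\eps2^{-K}$, the network $\mc R_{K,\eps}$ has
\begin{equation}
\rho\geq2^K-3-3\eps N/C,
\label{eq:main}
\end{equation}
even when the controller may curtail. In particular, for any $C,N,\lambda$ and all sufficiently small $\eps>0$, we have $\rho\geq2^{(n-1)/4}-4$.
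\label{thm:rings}
\end{theorem}

\begin{proof}
We may assume $3r_KN\leq C$, since otherwise the right side of \eqref{eq:main} is negative. Let $M=2^K-2$ and $z^{(j)}=-\eps+(2j+1)r_K$ for $j=0,\ldots,M+1$. These are the odd multiples of $r_K$ in $[-\eps,\eps]$. For a constant $\Lambda\geq0$, define prices by
\[
a_j^\top p=J_{z^{(j)}}(\mc L^{-1}p)-\Lambda\,p(\mc V_I).
\]
The nodes $s_1$ and $t_1$ have the same three neighbours, so $p_{s_1}-p_{t_1}=6u_1$ whenever $p=\mc Lv$. Hence $a_{j+1}-a_j=\tau b$, with
\[
b=\tfrac12(\one_{s_1}-\one_{t_1}),\qquad\tau=2r_K/3 .
\]
The sum $p(\mc V_I)=v_o$ is at least $-1$ on $\PP$, with equality at every $q(y)$. By Lemma~\ref{lem:fold}, $q_j^\pm=q(z^{(j)}\pm r_K)$ is therefore a best reply to both $a_j$ and $a_{j\pm1}$. Take $\Lambda$ so large that all $a_j\leq0$.

By \eqref{eq:lip}, this ladder has step $\eta=3r_K\leq\min\{\lambda/4,C/N\}$. Since $b^\top q(y)=3y$, formula \eqref{eq:span2} gives $\Gamma=3r_KM$. Now \eqref{eq:rho} yields
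\[
\rho\geq M-1-3r_KMN/C,
\]
and $r_KM\leq\eps$ completes the proof.
\end{proof}

We next show that this growth is close to the worst possible, and that the small differences between the ratings are essential to it. Let $Y_{\min}$ and $Y_{\max}$ be the extreme values of $|Y_e|$, and put $\kappa=Y_{\max}/Y_{\min}$. Let $\Delta$ be the maximum degree.

\begin{theorem}[Upper bounds]
Suppose that the network has uniform loops. For all $C,N,\lambda$:
\begin{enumerate}
\item $\rho\leq1+\kappa\,n^{n/2+4}$.
\item If all the numbers $|Z_e|I_e$ lie in $\{c,2c,\ldots,Dc\}$ for some $c>0$ and some integer $D$, then $\rho\leq1+5n|\mc E|\Delta\kappa D$.
\end{enumerate}
\label{thm:upper}
\end{theorem}

\begin{proof}
A unit current sent from a prosumer to node $0$ flows from higher to lower voltage. It thus decomposes into paths and loads no line by more than one. By superposition, and then by summing along a path to node $0$,
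\begin{equation}
|\mc B_e\mc L^{-1}p|\leq\frac{n|p|_\infty}{Y_{\min}},\qquad
|\mc L^{-1}p|_\infty\leq\frac{n^2|p|_\infty}{Y_{\min}}.
\label{eq:sens}
\end{equation}

\emph{1)} Consider the Minkowski sum
\[
\mc Z=\sum_{\emptyset\neq S\subseteq\mc V_I}[-1,1]\one_S,
\]
and let $\mc Z^\alpha$ be its face maximising $\alpha\in\Rset^n$. A point $\sum_S w_S\one_S$ with all $|w_S|\leq1$ lies in $\mc Z^\alpha$ exactly when $w_S=\sign\alpha(S)$ for every $S$ with $\alpha(S)\neq0$. Say that $\alpha$ and $\alpha'$ \emph{conflict} if $\alpha(S)\alpha'(S)<0$ for some $S$. Their faces are then disjoint, and we first bound their distance.

The set $\mc Z^\alpha-\mc Z^{\alpha'}$ is a sum of sets $[\beta_S,\beta_S']\one_S$ with $\beta_S,\beta_S'\in\{0,\pm2\}$. It misses the origin, so its support function is negative somewhere. That function is linear on each of the pointed cones into which the hyperplanes $\one_S^\perp$ divide $\Rset^n$. It is therefore negative on an extreme ray of one such cone. This ray is orthogonal to $n-1$ independent vectors $\one_S$. By Cramer's rule, it is spanned by an integer vector $\nu$ whose entries are, up to sign, determinants of $0/1$ matrices of order $n-1$. Hadamard's bound for such a determinant is $n^{n/2}2^{1-n}$, so
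\[
|\nu|_1\leq\Theta:=n^{n/2+1}2^{1-n}.
\]
The support function at $\nu$ is a negative even integer. The two faces are thus at distance at least $2/\Theta$ in $|\cdot|_\infty$.

Take $C'>C$, $\mu>n^2\Theta C'/Y_{\min}$ and $Q=\mu\mc L\mc Z$. The facet of $Q$ with outer normal $a$ is $\mu\mc L\mc Z^{\mc La}$. Let $a^1,\ldots,a^m$ be the normals of the facets meeting one box of radius $C'$. By \eqref{eq:sens} and the distance bound, no two of the vectors $\mc La^l$ conflict.

The lines that are saturated along an edge of $\PP$ have incidence rank $n-1$, so they split $\mc V$ into two connected components. The edge is then parallel to $\mc L\one_S$, where $S$ is the component not containing $0$. Let $q$ be a vertex of $\PP$ maximising $\sum_la^l$, and let $w$ be the direction of an edge leaving $q$. The numbers $(a^l)^\top w$ have a nonpositive sum, and no two of them have opposite signs. They are therefore all nonpositive, and $q$ is a best reply to every $a^l$.

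Each line crosses $2^{n-1}$ of the sets $S$, so $|\xi|_\infty\leq\mu2^{n-1}nY_{\max}$ on $Q$. Apply Lemma~\ref{lem:upper}, and let $C'\downarrow C$ and $\mu\downarrow n^2\Theta C/Y_{\min}$.

\emph{2)} Take $Q=\mu\PP$, with $\mu=5n|\mc E|C/(cY_{\min})$ and $C<C'<5C/4$. Each facet of $\PP$ has the form $a^\top p=|Z_e|I_e$ with $a^\top=\pm\mc B_e\mc L^{-1}$. Let $a^1,\ldots,a^m$, scaled in this way, be the normals of the facets of $Q$ meeting a box of radius $C'$, where $1\leq m\leq2|\mc E|$. Choose $\xi\in Q$ in this box. By \eqref{eq:sens},
\[
\sum_{l=1}^m\bigl(h(a^l)-(a^l)^\top\xi/\mu\bigr)\leq\frac{4n|\mc E|C'}{\mu Y_{\min}}<c .
\]
Hence some vertex $q$ of $\PP$ satisfies $\sum_l(h(a^l)-(a^l)^\top q)<c$. At a vertex the saturated lines contain a spanning tree, so all voltages are integer multiples of $c$. Each term of the last sum is then a nonnegative integer multiple of $c$, and must vanish. Thus $q$ is a common best reply. Since $|p|_\infty\leq\Delta Y_{\max}Dc$ on $\PP$, Lemma~\ref{lem:upper} gives the claim.
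\end{proof}

The dependence on $D$ is almost sharp. The network $\mc R_{K,1}$ has $D=2^{K-1}$. For $C\geq3N$ and $\lambda\geq12\cdot2^{-K}$, Theorems~\ref{thm:rings} and~\ref{thm:upper} place its factor between $2D-4$ and $O(D\log^2D)$.

\subsection{Networks with a nonuniform loop}

We use the following standard facts \cite{bcr,dries}. Sets defined by first-order formulas from semialgebraic sets are semialgebraic and have finitely many connected components. A semialgebraic function on $\Rset^n$ is twice continuously differentiable on a dense open semialgebraic set. In a semialgebraic family of sets, the finite members have uniformly bounded cardinality.

\begin{lemma}
Let $\PP$ be any nonempty compact semialgebraic set whose convex hull is not a polytope. Then $\rho=\infty$ for all $C,N,\lambda$.
\label{lem:curved}
\end{lemma}

\begin{proof}
The function $h$ is convex and semialgebraic. Let $\mc U$ be a dense open semialgebraic set on which it is twice continuously differentiable. For $a\in\mc U$, the unique best reply is $\nabla h(a)$. If $\nabla^2h$ vanished on $\mc U$, then $\nabla h$ would take finitely many values there. By continuity, $h$ would be the support function of this finite set, and $\conv\PP$ would be a polytope.

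Hence there are $a_0$, a vector $b$ with $|b|_1=1$, and constants $\bar t,\gamma,\beta>0$ such that the segment $a_0+[0,\bar t\,]b$ lies in $\mc U$ and, along it,
\[
b^\top(\nabla^2h)b\geq\gamma,\qquad|(\nabla^2h)b|_\infty\leq\beta .
\]
For $M\geq1$, put $\tau=\bar t/(M+1)$, $a_j=a_0+j\tau b$ and $q_j^\pm=\nabla h(a_{j\pm1})$. This ladder has step $\eta=\beta\tau$, and \eqref{eq:span} gives $\Gamma\geq M\gamma\tau/2\geq\gamma\bar t/4$. For large $M$, Lemma~\ref{lem:lower} applies, and the right side of \eqref{eq:rho} tends to infinity.
\end{proof}

\begin{theorem}[Classification]
For any ratings and any $C,N,\lambda$, the factor $\rho$ of the model \eqref{eq:dyn}, \eqref{eq:P} is finite if and only if the network has uniform loops.
\label{thm:class}
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. The set \eqref{eq:P} is compact, convex and semialgebraic, so necessity follows from Proposition~\ref{prop:polytope} and Lemma~\ref{lem:curved}.
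\end{proof}

The impossibility is not caused by the linearisation.

\begin{corollary}[Exact AC equations]
Fix a network with a nonuniform loop. There is $\bar E$ such that, for all $E_0\geq\bar E$ and all $C,N,\lambda$, the factor $\rho$ is infinite when $\PP$ is replaced by $\PP_{E_0}$ for both the controller and the reference.
\label{cor:ac}
\end{corollary}

\begin{proof}
Since $\VV$ is compact, \eqref{eq:ac} shows that $\conv\PP_{E_0}\to\PP$ in the Hausdorff metric as $E_0\to\infty$. The sets of extreme points of $\conv\PP_{E_0}$ form a semialgebraic family. If they were finite along a sequence $E_0\to\infty$, their cardinalities would be bounded. Along a subsequence all these points would converge, and $\PP$ would be a polytope, contrary to Proposition~\ref{prop:polytope}. Lemma~\ref{lem:curved} therefore applies for all large $E_0$.
\end{proof}

\section{Evaluation of the bounds}
\label{sec:evaluation}

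We illustrate the results on two examples. All numbers come from the theorems; no simulation is involved.

\subsection{A single loop}
Take $\mc V=\{0,1,2\}$. Give the lines $(0,1)$ and $(0,2)$ impedance $1$ and rating $1$, and give $(1,2)$ impedance $e^{\imath\theta}$ and rating $2$. For a price $a=(\alpha,\beta)$,
\[
h(a)=|\alpha+e^{-\imath\theta}(\alpha-\beta)|+|\beta-e^{-\imath\theta}(\alpha-\beta)| .
\]
At $\theta=0$ the region $\PP$ is a parallelogram, and Theorem~\ref{thm:upper} gives $\rho\leq33$. For every $\theta\in(0,\pi/2]$ it is a sum of two ellipses, and $\rho=\infty$. Opening any one line gives $\rho\leq3$. In each case the comparison is with a clairvoyant on the same network.

\subsection{Concentric rings}
Take ten-minute samples and an exact forecast one day ahead, so $N=144$. Give the clairvoyant batteries holding four hours of rated line power, so $C=12$. With $\eps=0.02$, all ratings agree to within one per cent and $3\eps N/C<1$. Table~\ref{tab:bounds} compares the resulting bounds, which hold for every $\lambda\geq0.24\cdot2^{-K}$.

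\begin{table}[h]
\centering
\caption{Bounds on the oversizing factor}
\label{tab:bounds}
\begin{tabular}{@{}ccccc@{}}
\toprule
$K$ & $n$ & Any radial & Rings, equal ratings & Rings, $\eps=0.02$\\
\midrule
10 & 41  & $\leq42$  & $\leq37\,516$  & $\geq1\,020$\\
20 & 81  & $\leq82$  & $\leq147\,016$ & $>10^6$\\
30 & 121 & $\leq122$ & $\leq328\,516$ & $>10^9$\\
\bottomrule
\end{tabular}
\end{table}

The profiles behind the last column stay within $3\eps2^{-K}$ of $\PP$, and the clairvoyant's battery power never exceeds $6\eps2^{-K}$. They do, however, hold lines at their ratings for very long periods. The table thus limits what can be guaranteed, and does not describe typical operation.

\section{Conclusions and future work}
\label{sec:conclusions}

For ideal batteries and a linearised network with hard current limits, we bounded the storage needed to remain feasible whenever a clairvoyant can. The worst factor is $n+1$ on radial networks. It can be exponential on planar meshes with equal impedances, and it is infinite as soon as one loop mixes two $R/X$ ratios. These conclusions hold with exact forecasts over any fixed horizon and with any positive update rate. A scalable guarantee for meshed networks must therefore assume more than slow forecast updates and the existence of a feasible schedule.

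Three questions remain open. For equal impedances, the worst factor lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and we have not closed this gap. We do not know whether the dependence on $\kappa$ in Theorem~\ref{thm:upper} is necessary. Lastly, our controllers are centralised, and it would be useful to know what can be attained when only neighbours communicate.

\end{document}
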